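\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\mb}{\mathbf}
\newcommand{\ii}{\mathrm i}
\newcommand{\OP}{O_{\bbP}}
\newcommand{\oP}{o_{\bbP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal estimation and confidence sets for the Hurst distribution in arbitrarily high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ observations of an unknown invertible mixture of $p$ independent fractional Brownian motions whose exponents are drawn from a finitely supported Hurst distribution. Abry, Didier, Orejola and Wendt estimated this distribution consistently under conditions that force $p=o(n^{1/3})$ and restrict both the mixing matrix and the probabilities. We remove all these conditions. Assuming only that $p\to\infty$, an algorithm without hyperparameters recovers the number of modes, estimates the modes at the rate $(n\min\{p,n\})^{-1/2}$, estimates their probabilities at the rate $\min\{p,n\}^{-1/2}$, and provides asymptotically valid confidence sets. Both rates are minimax optimal for every growth of $p$. When $p=o(n)$, a one-step correction recovers the multiplicity of each mode exactly and is asymptotically efficient.
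\end{abstract}

\section{Introduction}

A \textit{wavelet random matrix} is the sample second moment matrix of a multivariate time series that has been filtered at a given scale. When the series is \textit{self-similar}, these matrices change from scale to scale according to power laws governed by \textit{Hurst exponents}. \textit{Prony's method} is a classical device that recovers a finite sum of geometric sequences, including the number of its terms, from Hankel matrices built out of its first few values.

In this paper, we apply Prony's method to traces of wavelet random matrices in order to identify the fractal system
\begin{equation}\label{e:model}
Y(t)=\mb P(n)X(t)\in\bbR^{p},\qquad t=1,\dots,n,
\end{equation}
of Abry, Didier, Orejola and Wendt (2024, 2025). The entries of $X$ are independent standard fractional Brownian motions (fBms), with exponents sampled independently from the \textit{Hurst distribution}
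\begin{equation}\label{e:pi}
\pi(dH)=\sum_{i=1}^r\pi_i\,\delta_{\breve H_i}(dH),\qquad 0<\breve H_1<\dots<\breve H_r<1,\qquad \pi_i>0.
\end{equation}
The \textit{coordinates matrix} $\mb P(n)$ is unknown, invertible and independent of $X$. The goal is to estimate $r$, the \textit{modes} $\breve H_i$ and the probabilities $\pi_i$.

The strongest result we know of on this problem is Theorem 3.1 of Abry et al.\ (2025). It states that a spectral clustering of the wavelet log-eigenvalues at a large scale $a(n)$, called \textbf{WRMSM}, is consistent under the following conditions.
\begin{itemize}
\item[(a)] $n=o(a(n)^{1+2\breve H_1})$, $p\to\infty$ and $p=o(\sqrt{n/a(n)})$. These imply $p=o(n^{\breve H_1/(1+2\breve H_1)})$, and hence $p=o(n^{1/3})$.
\item[(b)] All singular values of $\mb P(n)$ are of the form $a(n)^{\oP(1)}$.
\item[(c)] The probabilities are balanced: $\min_i\pi_i>\max_i(\pi_{i+1}-\pi_i)$.
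\item[(d)] A grid chosen by the user contains a value below the smallest gap between modes.
\end{itemize}
Rates of convergence and confidence sets are posed there as open problems (Remark 3.1, $(ii)$, and Section 6). The rate of \textbf{WRMSM} itself is in general at best logarithmic, because replacing $\mb P(n)$ with $2\mb P(n)$ preserves (a)--(d) and shifts every estimated mode by $\log 2/\log a(n)$.

We keep the model, change the algorithm, and replace (a)--(d) with the single condition $p\to\infty$, which is necessary. Writing $d=\min\{p,n\}$, we prove the following.
\begin{itemize}
\item For every growth of $p$ and every $\mb P(n)$, one can recover $r$, estimate the modes at the rate $(nd)^{-1/2}$ and the probabilities at the rate $d^{-1/2}$, and construct confidence sets of these sizes (Theorem \ref{t:main}).
\item If $p=o(n)$, the estimators can be made jointly asymptotically normal with the smallest possible variances. Thus, not knowing the $p^2$ entries of $\mb P(n)$ costs nothing to first order, compared with observing the latent components up to scale (Theorem \ref{t:eff}).
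\item Matching local minimax lower bounds hold. In particular, the saturation of the rates at $p\asymp n$ cannot be avoided over arbitrary coordinates matrices (Theorem \ref{t:lower}).
\end{itemize}

Three observations drive the upper bounds. First, after whitening with one half of the sample, the traces of the wavelet random matrices of the other half are, up to centered noise and a negligible term, a sum of $r$ geometric sequences. Errors in the whitening matrix alter the coefficients of these sequences but not their ratios. So the modes carry no high-dimensional bias, even when the whitening matrix is inconsistent. Second, since $\mb P(n)$ is independent of the exponents, any large fixed set of observed coordinates contains the modes in nearly the right proportions. Third, once the modes have been estimated, frequencies can be pooled so that all $r$ types of fBm become almost the same white noise. This removes the bias from the probabilities.

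Several earlier works are close to ours. The bulk spectrum of wavelet random matrices under \eqref{e:model} was found by Abry et al.\ (2024). Orejola et al.\ (2022) proposed a test of $r=1$, and Lucas et al.\ (2022) counted distinct exponents by means of a bootstrap. In fixed dimension, Abry, Didier and Li (2019) removed the coordinates matrix by jointly diagonalizing two wavelet matrices and obtained asymptotic normality. The matrix $\mb R$ of Section \ref{s:main} comes from their idea. For univariate sums of a known number of fractional processes, moment estimators appear in Ralchenko and Yakovliev (2024) and Mastrogiovanni et al.\ (2025), and likelihood theory in Al-Harby and Mliki (2026).

We also borrow several tools. Second differences at several lags go back to Istas and Lang (1997), and Hankel matrices were used for finite mixtures by Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). One-step estimation from a discretized initial value is due to Le Cam (see van der Vaart (1998), Section 5.7). Our bias correction is a parametric bootstrap in the spirit of Gouri\'eroux et al.\ (1993), and we control its Taylor remainder by Gaussian concentration, as Koltchinskii (2021) does for covariance functionals. A single correction suffices here for all $p=o(n)$ because the law of the statistic does not involve $\mb P(n)$.

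Section \ref{s:prelim} contains the notation and assumptions, and Section \ref{s:main} the algorithms and theorems. Section \ref{s:app} draws consequences for confidence sets and cointegration. Section \ref{s:concl} discusses limitations. The proofs are in the Appendix.

\section{Preliminaries and assumptions}\label{s:prelim}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order. For a function $\varphi$ on $[-\pi,\pi]$, let
\[
\langle\varphi\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(\lambda)\,d\lambda,\qquad
\|\varphi\|_2^2=\langle|\varphi|^2\rangle,\qquad
T_m(\varphi)=\big(\langle\varphi\, e^{\ii(t-t')\lambda}\rangle\big)_{1\le t,t'\le m}.
\]
A polynomial $a(x)=\sum_ja_jx^j$ is identified with its coefficient vector. For a sequence $\mu=(\mu_j)$, we put $\mu[a]=\sum_ja_j\mu_j$. The abbreviation \textit{w.h.p.} means ``with probability tending to one''. The positive constants $c$ and $C$ may change from line to line, and never depend on $n$, $p$ or $\mb P=\mb P(n)$.

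\subsection{Wavelet random matrices}

We use the simplest filter with two vanishing moments, without decimation:
\[
D_j(k)=Y(k)-2Y(k-2^j)+Y(k-2^{j+1}),\qquad j\ge0,
\]
where $Y(k)=0$ for $k\le0$. The same transform of $X$ is denoted by $D^X_j(k)$.

Let $n_0=\lfloor n/2\rfloor$. The first half of the sample yields the $p\times n_0$ \textit{pilot matrix}
\[
\mb D=\big(D_0(3),\dots,D_0(n_0+2)\big)=\mb P\mb X,
\]
where $\mb X$ is its latent counterpart. The first $q$ rows of $\mb D$ form $\mb D_q$.

The second half is cut into blocks. Put $b=\lceil\log n\rceil$ and $N=\lfloor(n-n_0-2)/(b+1)\rfloor$. For $s=1,\dots,b$, define
\[
\mathcal I_s=n_0+2+sN+\{1,\dots,N\},\qquad
\mathcal W^{(s)}(2^j)=\frac1N\sum_{k\in\mathcal I_s}D_j(k)D_j(k)^\top .
\]
Note that $N$ time points separate the pilot from the first block. Given a symmetric $q\times q$ matrix $\mb A$, padded with zeros to size $p\times p$, let
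\begin{equation}\label{e:mu}
\widehat\mu^{(s)}_j=\tr\big(\mb A\mathcal W^{(s)}(2^j)\big),\qquad
\widehat\mu_j=\frac1b\sum_{s=1}^b\widehat\mu_j^{(s)},\qquad
\widehat V_{jj'}=\frac{\sum_{s=1}^b(\widehat\mu_j^{(s)}-\widehat\mu_j)(\widehat\mu_{j'}^{(s)}-\widehat\mu_{j'})}{b(b-1)}.
\end{equation}

\subsection{Measurements and assumptions}

A standard fBm with exponent $H\in(0,1)$ is the centered Gaussian process with covariance $\frac12(|s|^{2H}+|t|^{2H}-|t-s|^{2H})$.

\medskip\noindent{\sc Assumption $(A1)$}: $\pi(dH)$ has the form \eqref{e:pi}. The modes and probabilities may depend on $n$, provided $r$ is fixed and they converge to values that also satisfy \eqref{e:pi}.

\medskip\noindent{\sc Assumption $(A2)$}: $H_1,\dots,H_p$ are i.i.d.\ with law $\pi(dH)$. Given these, $X_1,\dots,X_p$ are independent standard fBms with exponents $H_1,\dots,H_p$.

\medskip\noindent{\sc Assumption $(A3)$}: The data are given by \eqref{e:model}, where $\mb P\in GL(p,\bbR)$ is independent of $X$ and its exponents.

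\medskip\noindent{\sc Assumption $(A4)$}: $p=p(n)\to\infty$.

\medskip
The dependence on $n$ allowed in $(A1)$ makes all results locally uniform. In limit laws, $\breve H_i$ and $\pi_i$ stand for their limits. Throughout, we write
\[
d=\min\{p,n\},\qquad z_i=4^{\breve H_i},\qquad
\mb E_i=\diag\big(1_{\{H_\ell=\breve H_i\}}\big)_{\ell\le p},\qquad p_i=\tr\mb E_i,
\]
and $\mathcal G=\sigma(\mb P,H_1,\dots,H_p)$. We fix $\eta>0$ such that all modes lie in $[2\eta,1-2\eta]$.

\subsection{Spectral densities}

The first and second differences of a standard fBm have the spectral densities
\[
f_H(\lambda)=\Gamma(2H+1)\sin(\pi H)\,|1-e^{\ii\lambda}|^2\sum_{k\in\bbZ}|\lambda+2\pi k|^{-2H-1},\qquad
g_H=|1-e^{\ii\lambda}|^2f_H,
\]
normalized so that $\langle f_H\rangle=1$ (e.g., Pipiras and Taqqu (2017)). The autocovariance $\gamma_H(h)=\langle g_He^{\ii h\lambda}\rangle$ equals $-\frac12$ times the fourth central difference of $|h|^{2H}$. Hence, uniformly in $H\in[\eta,1-\eta]$ and for $k=1,2$,
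\begin{equation}\label{e:spec}
f_H(\lambda)\asymp|\lambda|^{1-2H},\qquad
|\partial_H^kf_H|\le C\big(1+\big|\log|\lambda|\big|\big)^kf_H,\qquad
|\gamma_H(h)|\le C(1+|h|)^{-2-2\eta}.
\end{equation}
In particular, $g_H$, $\partial_Hg_H$ and $\partial_H^2g_H$ are bounded, and $g_H\ge c|1-e^{\ii\lambda}|^4$.

The sequence $D_j^X$ is a finite moving average of $D_0^X$, with transfer function $\psi_j(\lambda)=(\sum_{t=0}^{2^j-1}e^{-\ii t\lambda})^2$. Put $w_j=|\psi_j|^2$. By self-similarity,
\begin{equation}\label{e:geom}
\langle w_jg_H\rangle=(4-4^H)\,4^{jH}.
\end{equation}
Finally, let
\begin{equation}\label{e:info}
u_H=\partial_H\log f_H-\langle\partial_H\log f_H\rangle,\qquad I(H)=\tfrac12\|u_H\|_2^2\in(0,\infty).
\end{equation}
This is the Fisher information for $H$ per observation of one fBm with unknown scale (cf.\ Dahlhaus (1989)).

\section{Main results}\label{s:main}

Our first algorithm is called \textbf{WHM} (\textbf{W}hitening and \textbf{H}ankel \textbf{M}atrices). It uses the orthonormal sine basis of $\bbR^{n_0}$,
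\[
\mb s_k=\sqrt{2/(n_0+1)}\,\big(\sin t\lambda_k\big)_{t=1}^{n_0},\qquad \lambda_k=\frac{\pi k}{n_0+1},\qquad k=1,\dots,n_0 .
\]
If a step of an algorithm is undefined, the output is set to an arbitrary value. The proofs show that w.h.p.\ this does not happen.

\begin{center}
\fbox{\parbox{0.95\textwidth}{\small
\centerline{pseudocode for \textbf{WHM}}\medskip
\textbf{Input}: $Y(1),\dots,Y(n)$.\medskip

\textbf{Step 1} (whitening): Let $q=\min\{p,\lfloor n/4\rfloor\}$ and $\mb A=n_0(\mb D_q\mb D_q^\top)^{-1}$. Compute $\widehat\mu$ and $\widehat V$ from \eqref{e:mu}.\medskip

\textbf{Step 2} (number of modes): Let $\widehat{\mb M}_\rho=(\widehat\mu_{j+j'})_{0\le j,j'<\rho}$ and $\widehat{\mb M}^+_\rho=(\widehat\mu_{j+j'+1})_{0\le j,j'<\rho}$. Let $\widehat r$ be the least $\rho\in\{1,\dots,p\}$ such that $\lambda_{\min}(\widehat{\mb M}_{\rho+1})\le\widehat V_{00}^{1/2}\log n$.\medskip

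\textbf{Step 3} (modes): Let $\widehat z_1<\dots<\widehat z_{\widehat r}$ be the eigenvalues of $\widehat{\mb M}_{\widehat r}^{-1}\widehat{\mb M}^+_{\widehat r}$, and let $\widehat L_i$ be the Lagrange polynomials with these nodes. Set
\[
\widehat H_i=\log_4\widehat z_i,\qquad
\widehat t_i=\widehat\mu[\widehat L_i],\qquad
\widehat a_i(x)=\frac{(x-\widehat z_i)\widehat L_i(x)^2}{\widehat t_i\,\widehat z_i\log4},\qquad
\widehat\Gamma_{ik}=\widehat a_i^\top\widehat V\,\widehat a_k .
\]

\textbf{Step 4} (pooling frequencies): Round $\widehat H_i$ to a nearest point $\bar H_i$ of $(nd)^{-1/2}\bbZ$. Find the least $J\in\{1,\dots,n_0\}$ such that, with $m=\lfloor n_0/J\rfloor$, the linear system
\begin{equation}\label{e:pool}
\sum_{k\equiv l\ (\mathrm{mod}\ m)}\omega_k\,g_{\bar H_i}(\lambda_k)=1,\qquad l=1,\dots,m,\quad i=1,\dots,\widehat r,
\end{equation}
has a solution $\omega\in[0,J]^{n_0}$. Take the solution of least norm. Let $\mb Q$ be the $n_0\times m$ matrix whose $l$-th column is $\sum_{k\equiv l}\sqrt{\omega_k}\,\mb s_k$.\medskip

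\textbf{Step 5} (probabilities): Let $q'=\min\{p,\lfloor m/2\rfloor\}$ and $\mb A'=(m-q')(\mb D_{q'}\mb Q\mb Q^\top\mb D_{q'}^\top)^{-1}$. Compute $\widehat\mu'$ from \eqref{e:mu} with $\mb A'$ in place of $\mb A$, and set $\widehat\pi_i=\widehat\mu'[\widehat L_i]/\big(q'(4-\widehat z_i)\big)$.\medskip

\textbf{Output}: $\widehat r$, $(\widehat H_i,\widehat\pi_i)_{i\le\widehat r}$, $\widehat\Gamma$, $J$, $q'$.
}}
\end{center}

Steps 1--3 exploit the approximate identity $\widehat\mu_j\approx\sum_it_iz_i^j$. When $q\asymp n$, whitening distorts the coefficients $t_i$ differently for different modes. Step 4 makes the law of the pilot data nearly independent of the exponents, so that Step 5 is free of this distortion.

\begin{theorem}\label{t:main}
Suppose $(A1$--$A4)$ hold. Then the output of \textbf{WHM} has the following properties as $n\to\infty$.
\begin{itemize}
\item[$(i)$] $\bbP(\widehat r=r)\to1$, and
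\[
\max_{i\le r}|\widehat H_i-\breve H_i|=\OP\Big(\frac1{\sqrt{nd}}\Big),\qquad
\max_{i\le r}|\widehat\pi_i-\pi_i|=\OP\Big(\frac1{\sqrt d}\Big).
\]
\item[$(ii)$] $\widehat\Gamma^{-1/2}(\widehat H_i-\breve H_i)_{i\le r}$ converges in law to $\mathcal N(0,I_r)$, and $\|\widehat\Gamma\|=\OP(1/(nd))$.
\item[$(iii)$] For every $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}\bbP\bigg(\max_{i\le r}|\widehat\pi_i-\pi_i|\le\sqrt{\frac{\log\big(2\widehat rJ(J+1)/\alpha\big)}{2q'}}\bigg)\ge1-\alpha,
\]
and the square root is $\OP(d^{-1/2})$.
\end{itemize}
\end{theorem}

Now suppose $p=o(n)$. The second algorithm, \textbf{OSC} (\textbf{O}ne-\textbf{S}tep \textbf{C}orrection), uses the whole sample. Let $\Lambda=\lfloor(n/p)^{1/4}\rfloor$ and $n'=n-2-\Lambda$. For a cosine polynomial $\phi=\sum_{h=0}^\Lambda\phi_{(h)}\cos h\lambda$, put $|\phi|_1=\sum_h|\phi_{(h)}|$ and
\[
\mb C[\phi]=\sum_{h=0}^\Lambda\frac{\phi_{(h)}}{2n'}\sum_{k=3}^{n'+2}\Big(D_0(k)D_0(k+h)^\top+D_0(k+h)D_0(k)^\top\Big).
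\]
Note that $w_1=6+8\cos\lambda+2\cos2\lambda$ is such a polynomial for large $n$.

\begin{center}
\fbox{\parbox{0.95\textwidth}{\small
\centerline{pseudocode for \textbf{OSC}}\medskip
\textbf{Input}: $Y(1),\dots,Y(n)$, and the values $\bar H_i$, $i\le\widehat r$, from \textbf{WHM}. Write $\bar z_i=4^{\bar H_i}$.\medskip

\textbf{Step 1}: Let $\mb R=\mb C[1]^{-1}\mb C[w_1]$. Let $\widetilde p_i$ be the number of eigenvalues of $\mb R$ that are closer to $\bar z_i$ than to any other $\bar z_k$.\medskip

\textbf{Step 2}: Let $\phi_i$ minimize $\|\phi\, g_{\bar H_i}\|_2$ over the cosine polynomials of degree at most $\Lambda$ that satisfy
\begin{equation}\label{e:constr}
|\phi|_1\le\Lambda,\qquad\langle\phi\, g_{\bar H_i}\rangle=0,\qquad\langle\phi\,\partial_Hg_{\bar H_i}\rangle=1.
\end{equation}

\textbf{Step 3}: Let $\chi_i$ be the polynomial of degree less than $2\widehat r$ with $\chi_i(\bar z_k)=\delta_{ik}$ and $\chi_i'(\bar z_k)=0$ for all $k$. Set
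\[
\Psi_i=(4-\bar z_i)\tr\big(\chi_i(\mb R)\,\mb C[1]^{-1}\mb C[\phi_i]\big).
\]

\textbf{Step 4}: Keeping $\bar z_i$, $\phi_i$ and $\chi_i$ fixed, let $\beta_i$ be the expectation of $\Psi_i$ when the data are $p$ independent standard fBms, of which $\widetilde p_k$ have exponent $\bar H_k$ for each $k$.\medskip

\textbf{Output}: $\widetilde p_i$, $\ \widetilde\pi_i=\widetilde p_i/p\ $ and $\ \widetilde H_i=\bar H_i+(\Psi_i-\beta_i)/\widetilde p_i$, for $i\le\widehat r$.
}}
\end{center}

\begin{theorem}\label{t:eff}
Suppose $(A1$--$A4)$ hold and $p=o(n)$. Then, w.h.p., $\widehat r=r$ and $\widetilde p_i=p_i$ for all $i$. Moreover, in law,
\[
\sqrt{np}\,(\widetilde H_i-\breve H_i)_{i\le r}\to\mathcal N\Big(0,\diag\Big(\frac1{\pi_iI(\breve H_i)}\Big)\Big),\qquad
\sqrt p\,(\widetilde\pi_i-\pi_i)_{i\le r}\to\mathcal N\big(0,(\pi_i\delta_{ik}-\pi_i\pi_k)_{i,k}\big).
\]
The convergence is joint and the two limits are independent. The same holds if $\beta_i$ is replaced with an average over independently simulated data sets whose number tends to infinity.
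\end{theorem}

To state the lower bounds, fix a distribution of the form \eqref{e:pi} with modes $\breve H^0_k$ and probabilities $\pi_k^0$. For $K>0$, let $\mathcal U_n(K)$ be the set of models satisfying $(A2)$ and $(A3)$ whose Hurst distribution has $r$ modes, with
\[
|\breve H_k-\breve H_k^0|\le K/\sqrt{nd},\qquad|\pi_k-\pi_k^0|\le K/\sqrt d,\qquad k=1,\dots,r.
\]

\begin{theorem}\label{t:lower}
Suppose $(A4)$ holds. For every $K>0$ and $i\le r$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{\mathcal U_n(K)}\bbE\min\big\{nd\,(\widehat\theta-\breve H_i)^2,4K^2\big\}\ge\Big(\pi_i^0I(\breve H_i^0)+\frac{10}{K^2}\Big)^{-1}.
\]
If $r\ge2$, then also
\[
\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{\mathcal U_n(K)}\bbE\min\big\{d\,(\widehat\theta-\pi_i)^2,4K^2\big\}\ge\Big(\frac1{\pi_i^0(1-\pi_i^0)}+\frac{10}{K^2}\Big)^{-1}.
\]
The infima are over all estimators based on $Y(1),\dots,Y(n)$.
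\end{theorem}

Theorems \ref{t:main} and \ref{t:eff} apply along every sequence of models in $\mathcal U_n(K)$. Hence the rates in Theorem \ref{t:main} are optimal for every growth of $p$. Letting $K\to\infty$ shows that the variances in Theorem \ref{t:eff} are optimal as well.

For $p>n$, the lower bound uses ill-conditioned coordinates matrices. With good conditioning, the rates keep improving beyond $p=n$.

\begin{proposition}\label{p:cond}
Suppose $(A1$--$A4)$ hold and, w.h.p., $\|\mb P\|\,\|\mb P^{-1}\|\le\varkappa_n=o(\sqrt p)$. Run Steps 1--3 of \textbf{WHM} with $\mb A=I_p$. Then $\widehat r=r$ w.h.p.\ and $\widehat H_i-\breve H_i=\OP(\varkappa_n/\sqrt{np})$. The numbers $\widehat t_i/(4-\widehat z_i)$, normalized to sum to one, equal $\pi_i+\OP(\varkappa_n/\sqrt p)$.
\end{proposition}

\begin{remark}
Assumption $(A4)$ cannot be dropped. The law of the data under the Hurst distribution $\delta_{\breve H_1}$ is at most $\pi_1^{-p}$ times their law under \eqref{e:pi}. So, if $p$ is bounded along a subsequence and $r\ge2$, no estimator of the number of modes is consistent under both.
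\end{remark}

\section{Application}\label{s:app}

By Theorem \ref{t:main}, $(ii)$, the ellipsoid
\[
\big\{H\in\bbR^{\widehat r}:(\widehat H-H)^\top\widehat\Gamma^{-1}(\widehat H-H)\le\chi^2_{\widehat r,1-\alpha}\big\}
\]
covers the vector of modes with probability tending to $1-\alpha$, in any dimension. Part $(iii)$ gives a simultaneous, conservative band for the probabilities. When $p=o(n)$, Theorem \ref{t:eff} yields asymptotically exact Wald intervals, with standard errors $(n\widetilde p_iI(\widetilde H_i))^{-1/2}$ and, if $r\ge2$, $(\widetilde\pi_i(1-\widetilde\pi_i)/p)^{1/2}$.

Abry et al.\ (2025) read $r>1$ as evidence of \textit{cointegration}. The rule $\widehat r>1$ decides this question consistently in any dimension. Moreover, a linear combination $v^\top Y$ contains no component with the largest exponent if and only if $\mb E_r\mb P^\top v=0$. The cointegration rank is therefore $p-p_r$. When $p=o(n)$, it equals $p-\widetilde p_r$ w.h.p., although it diverges for $r>1$.

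\section{Conclusion and discussion}\label{s:concl}

In the model \eqref{e:model}, the Hurst distribution can be estimated consistently if and only if $p\to\infty$. We have found the minimax rates for every growth of $p$, constructed confidence sets, and attained the optimal constants when $p=o(n)$.

The optimal constants remain open when $p/n$ does not tend to zero. Our results also use the model in full. They rely on exact self-similarity at the finest scales, whereas large-scale methods such as \textbf{WRMSM} may be less sensitive to short-range departures from fBm. The independence in $(A3)$ is used whenever some observed coordinates are discarded, and Step 4 of \textbf{WHM} uses the standard normalization of the latent fBms. Extensions to approximately self-similar or non-Gaussian components are natural next problems. All results here are asymptotic, and we have not carried out a simulation study.

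\appendix

\section{Gaussian and Toeplitz estimates}

Let $G$ be a standard Gaussian vector, let $\Omega$ be symmetric, and put $\xi=G^\top\Omega G-\tr\Omega$. We use the following standard facts.
\begin{itemize}
\item[(Q1)] $\Var\xi=2\|\Omega\|_F^2$, and $\bbP(|\xi|>2\|\Omega\|_F\sqrt x+2\|\Omega\|x)\le2e^{-x}$.
\item[(Q2)] If $\|\Omega\|\to0$ and $\Var\xi\to v$, then $\xi\to\mathcal N(0,v)$ in law.
\item[(Q3)] The joint cumulant of four such variables is a fixed linear combination of the traces of the products of their four matrices.
\end{itemize}

We often condition on a $\sigma$-field and prove a limit along every deterministic sequence of values taken from events of probability tending to one. The convergence is then uniform over those events, so it also holds unconditionally.

The first lemma is proved by the usual combination of nets and small ball estimates (cf.\ Litvak et al.\ (2005); on nets, see Vershynin (2018), Chapter 4).

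\begin{lemma}\label{l:sv}
Let $\mb Z$ be a centered Gaussian $q\times m$ matrix with $q\le2m/3$. Suppose that, for every unit vector $u$, the covariance $\Sigma_u$ of $\mb Z^\top u$ satisfies $\|\Sigma_u\|\le C$ and $\det\Sigma_u\ge c^m$. Then, as $m\to\infty$, the eigenvalues of $\mb Z\mb Z^\top/m$ lie w.h.p.\ in a fixed compact subset of $(0,\infty)$. Also, $\bbE\|(\mb Z\mb Z^\top/m)^{-1}\|^k=O(1)$ for every fixed $k$.

Conditionally on $\mathcal G$, the hypotheses on $\Sigma_u$ hold for $\mb Z=\mb U^\top(D_0^X(3),\dots,D_0^X(m+2))$, whenever $\mb U$ is $\mathcal G$-measurable with orthonormal columns.
\end{lemma}

\begin{proof}
A union bound over $\frac14$-nets of the two unit spheres gives, for $K\ge1$,
\[
\bbP(\|\mb Z\|>K\sqrt m)\le2\cdot9^{2m}e^{-cK^2m}\le(C/K)^m .
\]
The density of $\mb Z^\top u$ is at most $C^m$, so $\bbP(\|\mb Z^\top u\|\le2\varepsilon\sqrt m)\le(C\varepsilon)^m$. For $\varepsilon\le1$, take $K=\varepsilon^{-1/4}$ and an $(\varepsilon/K)$-net of the unit sphere of $\bbR^q$ with at most $(3\varepsilon^{-5/4})^q\le3^m\varepsilon^{-5m/6}$ points. Then
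\[
\bbP\Big(\min_{\|u\|=1}\|\mb Z^\top u\|\le\varepsilon\sqrt m\Big)\le(C\varepsilon^{1/4})^m+3^m\varepsilon^{-5m/6}(C\varepsilon)^m\le(C\varepsilon^{1/6})^m.
\]
These tail bounds prove both conclusions.

For the last claim, $\Sigma_u$ is a convex combination of the matrices $T_m(g_{H_\ell})$. Hence $c\nabla\nabla^\top\preceq\Sigma_u\preceq CI$, where $\nabla$ is the $m\times(m+2)$ second difference matrix. Since $\nabla$ has a unit triangular $m\times m$ submatrix, $\det\nabla\nabla^\top\ge1$ by the Cauchy--Binet formula.
\end{proof}

The next lemma bounds the information contained in one fBm.

\begin{lemma}\label{l:info}
$(i)$ Let $H_n\to H\in(0,1)$ and $c_0\in\bbR$. Put $f=f_{H_n}$ and $v=\partial_H\log f_{H_n}-c_0$. Then
\[
\limsup_{n\to\infty}\frac1n\big\|T_n(f)^{-1/2}T_n(vf)T_n(f)^{-1/2}\big\|_F^2\le\|\partial_H\log f_H-c_0\|_2^2 .
\]
$(ii)$ Let $H,H'\in[\eta,1-\eta]$ and $|H-H'|\le n^{-1/2}$. The Kullback--Leibler divergence of $\mathcal N(0,T_n(f_H))$ from $\mathcal N(0,T_n(f_{H'}))$ is at most $Cn(H-H')^2$.
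\end{lemma}

\begin{proof}
The matrix in $(i)$ represents multiplication by $v$, compressed to the span of $e^{\ii\lambda},\dots,e^{\ii n\lambda}$ in $L^2(f)$. By Bessel's inequality, its squared Frobenius norm is at most $\tr(T_n(f)^{-1}T_n(v^2f))$. The block matrix $\left(\begin{smallmatrix}T_n(f)&I\\ I&T_n(1/f)\end{smallmatrix}\right)$ is a Gram matrix, so $T_n(f)^{-1}\preceq T_n(1/f)$. The squared norm is therefore at most
\[
\tr\big(T_n(1/f)T_n(v^2f)\big)=n\big\langle F_n(1/f)\,v^2f\big\rangle,
\]
where $F_n$ denotes the Fej\'er mean. By \eqref{e:spec} and dominated convergence, $1/f$ converges in $L^{1/(1-H)}$ and $v^2f$ converges in the dual space $L^{1/H}$. The operators $F_n$ are contractions of $L^{1/(1-H)}$ and converge strongly to the identity. This proves $(i)$.

For $(ii)$, write $\Sigma_H=T_n(f_H)$, and let $x_1,\dots,x_n$ be the eigenvalues of $\Sigma_{H'}^{-1}\Sigma_H$. The quantity $(\sum_k\log^2x_k)^{1/2}$ is the geodesic distance between $\Sigma_H$ and $\Sigma_{H'}$ in the metric $\|\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}\|_F$ (Bhatia (2007), Section 6.1). By $(i)$ with $c_0=0$ and compactness, the path $H\mapsto\Sigma_H$ has speed at most $C\sqrt n$. Thus $\sum_k\log^2x_k\le Cn(H-H')^2\le C$. The divergence equals $\frac12\sum_k(x_k-1-\log x_k)$, which is then at most $C\sum_k\log^2x_k$.
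\end{proof}

\section{Main proofs and auxiliary results}

In this section, we establish Theorem \ref{t:main} and Proposition \ref{p:cond} by means of three lemmas.

For a deterministic $q\le p$, let $\mb U_q$ be the $p\times q$ matrix obtained by orthonormalizing the first $q$ rows of $\mb P$. Put
\[
\nu_i(q)=\tr(\mb U_q^\top\mb E_i\mb U_q)=\sum_{\ell=1}^ph_\ell1_{\{H_\ell=\breve H_i\}},\qquad h_\ell=(\mb U_q\mb U_q^\top)_{\ell\ell}.
\]
We have $0\le h_\ell\le1$ and $\sum_\ell h_\ell=q$. By $(A3)$, the $h_\ell$ are independent of the exponents. So Hoeffding's inequality gives, whatever $p$ and $\mb P$ are,
\begin{equation}\label{e:hoeff}
\bbP\big(|\nu_i(q)-\pi_iq|>x\sqrt q\big)\le2e^{-2x^2},\qquad x>0 .
\end{equation}

Let $\mathcal F=\mathcal G\vee\sigma(\mb D)$. For a matrix $\mb A$ as in \eqref{e:mu}, define
\[
\mb B=\mb P^\top\mb A\mb P,\qquad t_i=(4-z_i)\tr(\mb E_i\mb B),\qquad
e_j=\widehat\mu_j-\sum_{i=1}^rt_iz_i^j,\qquad\sigma^2=\|\mb B\|_F^2/n .
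\]
Only the octaves $0\le j\le2r$ will matter, and we restrict $e$ and $\widehat V$ to them. The first lemma describes the noise $e$.

\begin{lemma}\label{l:noise}
Suppose one of the following holds.
\begin{itemize}
\item[$(a)$] $\mb A=I_p$.
\item[$(b)$] $\mb A$ is an $\mathcal F$-measurable symmetric $q\times q$ matrix, where $q\le n$ is deterministic, and w.h.p.\ $\|\mb B\|\le C$ and $\tr\mb B\ge cq$.
\end{itemize}
Then there is an $\mathcal F$-measurable matrix $V$ with $c\sigma^2I\preceq V\preceq C\sigma^2I$ such that $\widehat V=V+\oP(\sigma^2)$ and
\[
e[a]/\sqrt{a^\top Va}\to\mathcal N(0,1)\quad\text{in law}
\]
for every sequence of nonzero $\mathcal F$-measurable vectors $a$. In particular, $\|e\|=\OP(\sigma)$. In case $(b)$, $\sigma^2\asymp q/n$ w.h.p.
\end{lemma}

\begin{proof}
\textit{Step 1: deterministic $\mb B$.} First let $\mb B\ne0$, $a\ne0$ and $H_1,\dots,H_p$ be deterministic and arbitrary. We have
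\[
\widehat\mu_j^{(s)}=\frac1N\sum_{k\in\mathcal I_s}D^X_j(k)^\top\mb B\,D^X_j(k),
\]
which has mean $\sum_it_iz_i^j$ by \eqref{e:geom}. Define $V$ by
\[
a^\top Va=\frac2{bN}\sum_{\ell,\ell'}\mb B_{\ell\ell'}^2\Big\langle\Big(\sum_ja_jw_j\Big)^2g_{H_\ell}g_{H_{\ell'}}\Big\rangle .
\]
The $w_j$ are trigonometric polynomials of distinct degrees, so they are linearly independent. Since $c|1-e^{\ii\lambda}|^4\le g_H\le C$ and $bN\asymp n$, we obtain $c\sigma^2I\preceq V\preceq C\sigma^2I$.

Let $\gamma^\ell_{jj'}(h)=\langle\psi_j\overline{\psi_{j'}}\,g_{H_\ell}e^{\ii h\lambda}\rangle$, which is $O((1+|h|)^{-2})$ by \eqref{e:spec}. By Isserlis' formula,
\[
\Cov\big(\widehat\mu_j^{(s)},\widehat\mu_{j'}^{(s')}\big)=\frac2{N^2}\sum_{\ell,\ell'}\mb B_{\ell\ell'}^2\sum_{k\in\mathcal I_s,\,k'\in\mathcal I_{s'}}\gamma^\ell_{jj'}(k-k')\,\gamma^{\ell'}_{jj'}(k-k').
\]
By Parseval's identity, the inner sum is $N\delta_{ss'}\langle w_jw_{j'}g_{H_\ell}g_{H_{\ell'}}\rangle+O(1)$. Hence the variables
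\[
\xi_s=\frac{\widehat\mu^{(s)}[a]-\bbE\widehat\mu^{(s)}[a]}{\sqrt{b\,a^\top Va}}
\]
satisfy $\bbE\xi_s\xi_{s'}=\delta_{ss'}+O(1/N)$.

Each $\xi_s$ is a centered quadratic form in a common standard Gaussian vector. Its matrix $\Omega_s$ satisfies $\|\Omega_s\|_F\le C$. Because the spectral densities $w_jg_H$ are bounded,
\[
\|\Omega_s\|\le C\,\frac{\|\mb B\|/N}{\|\mb B\|_F/\sqrt N}\le\frac C{\sqrt N}.
\]
Thus $e[a]/\sqrt{a^\top Va}=b^{-1/2}\sum_s\xi_s$ has variance $1+O(b/N)$ and a matrix of norm $O(\sqrt{b/N})$. It is asymptotically standard normal by (Q2).

By (Q3), the fourth cumulants of the $\xi_s$ are $O(1/N)$. So $\Cov(\xi_s^2,\xi_{s'}^2)=2\delta_{ss'}+O(1/N)$, and $b^{-1}\sum_s\xi_s^2\to1$ in $L^2$. The average $\bar\xi$ of the $\xi_s$ tends to zero in $L^2$. Therefore
\[
\frac{a^\top\widehat Va}{a^\top Va}=\frac1{b-1}\sum_s(\xi_s-\bar\xi)^2\to1
\]
in probability. Polarization gives $\widehat V=V+\oP(\sigma^2)$.

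\textit{Step 2: case $(a)$.} Here $\mb B$ is $\mathcal G$-measurable, so Step 1 applies conditionally on $\mathcal G$. This proves all claims for $\mathcal G$-measurable vectors $a$.

For $\mathcal F$-measurable vectors, we decouple the two halves of the sample. Given $\mathcal G$, represent $X_\ell(t)$ as a constant multiple of
\[
\int\big[(t-x)_+^{H_\ell-1/2}-(-x)_+^{H_\ell-1/2}\big]\,dW_\ell(x)
\]
(Mandelbrot and Van Ness (1968)). Define $X^\circ$ by replacing the white noises on $(-\infty,n_0+2]$ with independent copies. Given $\mathcal G$, the process $X^\circ$ has the law of $X$ and is independent of $\mb D$. So Step 1 applies, conditionally on $\mathcal F$, to the statistics $\widehat\mu_j^{\circ(s)}$ computed from $X^\circ$ with the same $\mb B$.

For $k\in\mathcal I_s$ and $x\le n_0+2$, we have $k-x>N$, and the kernel of the $\ell$-th entry of $D_j^X(k)$ is $O((k-x)^{H_\ell-5/2})$. Put $\Delta^\pm=D_j^X(k)\pm D_j^{X^\circ}(k)$. Given $\mathcal G$, the vectors $\Delta^+$ and $\Delta^-$ are uncorrelated, hence independent, and each has independent entries. Their variances satisfy
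\begin{equation}\label{e:dec}
\Var(\Delta_\ell^+\mid\mathcal G)\le C,\qquad\Var(\Delta^-_\ell\mid\mathcal G)\le CN^{2H_\ell-4}\le CN^{-2-2\eta}.
\end{equation}
The difference $\widehat\mu_j^{(s)}-\widehat\mu_j^{\circ(s)}$ is the average over $k\in\mathcal I_s$ of $(\Delta^+)^\top\mb B\Delta^-$. In case $(a)$, this product has conditional $L^2$ norm at most $C\|\mb B\|_FN^{-1-\eta}$. Summing over the $b$ blocks gives
\begin{equation}\label{e:close}
\max_{s\le b,\ j\le2r}\big|\widehat\mu_j^{(s)}-\widehat\mu_j^{\circ(s)}\big|=\oP(\sigma).
\end{equation}
Such a perturbation changes $e$ by $\oP(\sigma)$ and $\widehat V$ by $\oP(\sigma^2)$, which proves case $(a)$.

\textit{Step 3: case $(b)$.} Since $\mb B$ has rank at most $q$, we have $(\tr\mb B)^2/q\le\|\mb B\|_F^2\le q\|\mb B\|^2$. Hence $\sigma^2\asymp q/n$ w.h.p. As in Step 2, it suffices to prove \eqref{e:close}. The range of $\mb B$ lies in that of $\mb U_q$, so
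\[
|(\Delta^+)^\top\mb B\Delta^-|\le\|\mb B\|\,\|\mb U_q^\top\Delta^+\|\,\|\mb U_q^\top\Delta^-\| .
\]
By \eqref{e:dec}, the product of the last two factors has expectation at most $CqN^{-1-\eta}$. The left side of \eqref{e:close} is therefore $\OP(bqN^{-1-\eta})=\oP(q/n)$. This is $\oP(\sigma)$ because $q\le n$.
\end{proof}

The second lemma analyzes Steps 2 and 3 of \textbf{WHM}.

\begin{lemma}\label{l:prony}
In the setting of Lemma \ref{l:noise}, let $\mb B\succeq0$, $\tau=\tr\mb B$ and $\epsilon=\sigma/\tau$. Suppose that $\min_i\tr(\mb E_i\mb B)\ge c\tau$ w.h.p. Then $\widehat r=r$ w.h.p., and
\[
\widehat z_i-z_i=\OP(\epsilon),\qquad\widehat t_i-t_i=\OP(\tau\epsilon),\qquad\|\widehat\Gamma\|=\OP(\epsilon^2).
\]
Moreover, $\widehat\Gamma^{-1/2}(\widehat H_i-\breve H_i)_{i\le r}\to\mathcal N(0,I_r)$ in law.
\end{lemma}

\begin{proof}
Note that $\epsilon\le n^{-1/2}$. Let $\mb M_\rho$ be the $\rho\times\rho$ Hankel matrix of the sequence $\sum_it_iz_i^j$. It factors as $\mb Z_\rho\diag(t_i)\mb Z_\rho^\top$, where $\mb Z_\rho=(z_i^j)_{j<\rho,\,i\le r}$ is a Vandermonde matrix. So $\lambda_{\min}(\mb M_\rho)\ge c\tau$ for $\rho\le r$, while $\lambda_{\min}(\mb M_{r+1})=0$. By Lemma \ref{l:noise}, $\|\widehat{\mb M}_\rho-\mb M_\rho\|=\OP(\sigma)$ for $\rho\le r+1$. The threshold in Step 2 is w.h.p.\ of exact order $\sigma\log n=o(\tau)$. Hence $\widehat r=r$ w.h.p.

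Consider the map $(t,z)\mapsto(\sum_it_iz_i^j)_{0\le j<2r}$. Its Jacobian is a confluent Vandermonde matrix with rescaled columns, so it is invertible when the $t_i$ are positive and the $z_i$ are distinct. W.h.p., $(t/\tau,z)$ lies in a fixed compact set of such points. The inverse function theorem thus gives, w.h.p., a point $(t^*,z^*)$ with
\[
\widehat\mu_j=\sum_it_i^*(z_i^*)^j\quad(0\le j<2r),\qquad\|t^*-t\|/\tau+\|z^*-z\|=\OP(\epsilon).
\]
The Vandermonde factorizations of $\widehat{\mb M}_r$ and $\widehat{\mb M}_r^+$ show that $\widehat{\mb M}_r^{-1}\widehat{\mb M}_r^+$ is similar to $\diag(z_i^*)$. So $\widehat z=z^*$, and then $\widehat t=t^*$.

Let $L_i$ be the Lagrange polynomials with nodes $z_1,\dots,z_r$, and put
\[
a_i(x)=\frac{(x-z_i)L_i(x)^2}{t_iz_i\log4}.
\]
This polynomial has degree $2r-1$, with $a_i(z_k)=0$ and $a_i'(z_k)=\delta_{ik}/(t_iz_i\log4)$. By Taylor's formula,
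\[
e[a_i]=\sum_k\widehat t_k\,a_i(\widehat z_k)=\frac{\widehat z_i-z_i}{z_i\log4}+\OP(\epsilon^2)=\widehat H_i-\breve H_i+\OP(\epsilon^2).
\]
The vectors $\tau a_i$ are $\mathcal F$-measurable and, w.h.p., bounded and uniformly linearly independent. So all eigenvalues of $\Gamma=(a_i^\top Va_k)_{i,k}$ are of exact order $\epsilon^2$. Lemma \ref{l:noise} and the Cram\'er--Wold device give $\Gamma^{-1/2}(e[a_i])_i\to\mathcal N(0,I_r)$. Finally, $\tau(\widehat a_i-a_i)=\oP(1)$ and $\widehat V=V+\oP(\sigma^2)$ imply $\widehat\Gamma=\Gamma+\oP(\epsilon^2)$.
\end{proof}

The third lemma shows that pooling frequencies removes the distortion caused by whitening.

\begin{lemma}\label{l:pool}
Run Steps 4 and 5 of \textbf{WHM} with $\widehat r=r$ and deterministic values $\bar H_i=\breve H_i+O((nd)^{-1/2})$. There is a constant $J_0$, depending only on the limiting modes, such that $J\le J_0$ for large $n$. In particular, $m\asymp n$ and $q'\asymp d$. Moreover, $\mb B'=\mb P^\top\mb A'\mb P$ satisfies $\|\mb B'\|\le C$ w.h.p., and
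\[
\tr(\mb E_i\mb B')=\nu_i(q')+\oP(\sqrt d),\qquad i=1,\dots,r .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: solvability of \eqref{e:pool}.} In this step, $\breve H_i$ denotes the limiting mode. Let $\mathcal K$ be the convex cone generated by the vectors $v(\lambda)=(g_{\breve H_i}(\lambda))_{i\le r}$, $0<\lambda<\pi$. We claim that $\mb 1=(1,\dots,1)^\top$ is an interior point of $\mathcal K$.

Otherwise there is $y\ne0$ with $y^\top v(\lambda)\ge0$ for all $\lambda$ and $y^\top\mb 1\le0$. The function $\sum_iy_if_{\breve H_i}$ is then nonnegative and has mean $\sum_iy_i\le0$, so it vanishes identically. This is impossible, since the $f_{\breve H_i}$ have distinct orders at zero.

For the same reason, there are $x_1,\dots,x_r$ such that $v(x_1),\dots,v(x_r)$ is a basis. For small $\varepsilon>0$, the vector $\mb 1-\varepsilon\sum_{l\le r}v(x_l)$ lies in $\mathcal K$. Hence $\mb 1=\sum_lc_lv(x_l)$ for finitely many distinct points $x_l\in(0,\pi)$, where all $c_l>0$ and the $v(x_l)$ span $\bbR^r$. After any sufficiently small perturbation of these vectors, $\mb 1$ is still a combination of them with coefficients in $[0,2\max_lc_l]$.

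Each residue class in \eqref{e:pool} contains a frequency within $\pi/J$ of any given point of $(0,\pi)$. Since $g_H(\lambda)$ is jointly continuous, \eqref{e:pool} is solvable for a large fixed $J_0$ and all large $n$. The columns of $\mb Q$ are orthogonal, so $\|\mb Q\|^2\le J\lceil n_0/m\rceil\le C$.

\textit{Step 2: the pooled data are nearly white.} Let $\Sigma^\sharp_H=\sum_kg_H(\lambda_k)\mb s_k\mb s_k^\top$. By \eqref{e:pool}, $\mb Q^\top\Sigma^\sharp_{\bar H_i}\mb Q=I_m$. Also, $\|\Sigma^\sharp_{\bar H_i}-\Sigma^\sharp_{\breve H_i}\|=O((nd)^{-1/2})$. Discrete Fourier inversion gives
\[
(\Sigma_H^\sharp)_{tt'}=\sum_{l\in\bbZ}\Big[\gamma_H\big(t-t'+2l(n_0+1)\big)-\gamma_H\big(t+t'+2l(n_0+1)\big)\Big].
\]
Put $\kappa=\lceil\sqrt d/\log d\rceil$. For $\kappa<t\le n_0-\kappa$, the $t$-th row of $T_{n_0}(g_H)-\Sigma_H^\sharp$ has $\ell^1$ norm at most
\[
2\sum_{|h|>\kappa}|\gamma_H(h)|\le C\kappa^{-1-2\eta}.
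\]
The same bound holds for the operator norm of the principal submatrix on these indices.

Let $m'=m-2\kappa$. Choose an $m\times m'$ matrix $\mb F$ with orthonormal columns such that the first and last $\kappa$ rows of $\mb Q\mb F$ vanish. Then $\Sigma_i=\mb F^\top\mb Q^\top T_{n_0}(g_{\breve H_i})\mb Q\mb F$ satisfies
\[
\|\Sigma_i-I_{m'}\|\le\delta:=C\big(\kappa^{-1-2\eta}+(nd)^{-1/2}\big)=o(d^{-1/2}).
\]
Given $\mathcal G$, we may write $\mb X\mb Q\mb F=\sum_i\mb E_i\mb G\Sigma_i^{1/2}$, where $\mb G$ is a $p\times m'$ standard Gaussian matrix.

\textit{Step 3: comparison with a Wishart matrix.} Write $\mb U=\mb U_{q'}$ and
\[
\mb S=\mb U^\top\mb X\mb Q\mb Q^\top\mb X^\top\mb U,\qquad
\mb S_1=\mb U^\top\mb X\mb Q\mb F\mb F^\top\mb Q^\top\mb X^\top\mb U,\qquad
\mb S_0=\mb U^\top\mb G\mb G^\top\mb U .
\]
The first $q'$ rows of $\mb P$ equal an invertible matrix times $\mb U^\top$. Hence $\mb B'=(m-q')\mb U\mb S^{-1}\mb U^\top$.

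The matrix $\mb U^\top\mb E_i$ has rank at most $q'$ and norm at most one, so $\|\mb U^\top\mb E_i\mb G\|=\OP(\sqrt m)$. Therefore $\|\mb S_1-\mb S_0\|=\OP(\delta m)$. By Lemma \ref{l:sv}, $\mb S_0\succeq cmI$ w.h.p. It follows that $\mb S\succeq\mb S_1\succeq cmI$ w.h.p., which bounds $\|\mb B'\|$. It also follows that $\|\mb S_1^{-1}-\mb S_0^{-1}\|=\OP(\delta/m)$.

Since $\mb S-\mb S_1$ has rank at most $2\kappa$, so does $\mb S_1^{-1}-\mb S^{-1}$, whose norm is $\OP(1/m)$. Put $\mb N_i=\mb U^\top\mb E_i\mb U$, so that $0\preceq\mb N_i\preceq I$. We obtain
\[
m\,\big|\tr\big(\mb N_i(\mb S^{-1}-\mb S_0^{-1})\big)\big|=\OP(\kappa+\delta q')=\oP(\sqrt d).
\]

Given $\mathcal G$, $\mb S_0$ is a standard Wishart matrix with $m'$ degrees of freedom. Let $k=m'-q'\asymp n$. The inverse Wishart moment formulas (von Rosen (1988)) give the conditional mean and variance
\[
\bbE\tr(\mb N_i\mb S_0^{-1})=\frac{\tr\mb N_i}{k-1},\qquad
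\Var\tr(\mb N_i\mb S_0^{-1})=\frac{2(\tr\mb N_i)^2+2(k-1)\tr\mb N_i^2}{k(k-1)^2(k-3)}=O(n^{-2}).
\]
As $\tr\mb N_i=\nu_i(q')$ and $m-q'=k+2\kappa$, we conclude that
\[
(m-q')\tr(\mb N_i\mb S_0^{-1})=\nu_i(q')+\OP(\kappa).
\]
Since $\kappa=o(\sqrt d)$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
For the matrix $\mb A$ of Step 1,
\[
\mb B=n_0\,\mb U_q(\mb U_q^\top\mb X\mb X^\top\mb U_q)^{-1}\mb U_q^\top .
\]
Since $q\le n_0/2$, Lemma \ref{l:sv} gives $c\,\mb U_q\mb U_q^\top\preceq\mb B\preceq C\,\mb U_q\mb U_q^\top$ w.h.p. Since $q\asymp d\to\infty$, relation \eqref{e:hoeff} then yields $\tr(\mb E_i\mb B)\asymp\nu_i(q)\asymp d$ w.h.p. Thus Lemma \ref{l:prony} applies, with $\epsilon\asymp(nd)^{-1/2}$. This proves $(ii)$ and the claims of $(i)$ about $\widehat r$ and the modes.

We turn to the probabilities. For deterministic $\bar H$ as in Lemma \ref{l:pool}, that lemma shows that $\mb A'$ satisfies case $(b)$ of Lemma \ref{l:noise}, with $\sigma=\OP(1)$. The two lemmas together give
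\begin{equation}\label{e:muprime}
\widehat\mu'_j=\sum_{k=1}^r(4-z_k)\,\nu_k(q')\,z_k^j+\oP(\sqrt d),\qquad j\le2r .
\end{equation}
We now use Le Cam's discretization argument. For large $K$, the actual $\bar H$ lies within $K/\sqrt{nd}$ of $\breve H$ in each coordinate, with probability arbitrarily close to one. There are at most $(2K+1)^r$ grid points in this range. By a union bound, \eqref{e:muprime} holds for the actual $\bar H$, and $J\le J_0$ w.h.p.

The coefficients of $\widehat L_i$ are $\OP(1)$, and $\widehat L_i(z_k)=\delta_{ik}+\OP((nd)^{-1/2})$. So \eqref{e:muprime} implies
\begin{equation}\label{e:pihat}
\widehat\pi_i=\nu_i(q')/q'+\oP(d^{-1/2}).
\end{equation}
The integer $q'$ is a deterministic function of $J$. Applying \eqref{e:hoeff} to each $J\le J_0$ completes the proof of $(i)$.

For $(iii)$, fix $\alpha'\in(\alpha,1)$. Apply \eqref{e:hoeff} with $2x^2=\log(2rJ(J+1)/\alpha')$, and sum over $i$ and $J$. Since $\sum_J1/(J(J+1))=1$, with probability at least $1-\alpha'$ we have
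\[
\max_i\Big|\frac{\nu_i(q')}{q'}-\pi_i\Big|\le\sqrt{\frac{\log(2rJ(J+1)/\alpha')}{2q'}}\qquad\text{for all }J\le J_0 .
\]
Replacing $\alpha'$ with $\alpha$ increases the right side by at least $c/\sqrt d$, which absorbs the remainder in \eqref{e:pihat}. Let $\alpha'\downarrow\alpha$. The width is $\OP(d^{-1/2})$ because $J\le J_0$ and $q'\asymp d$ w.h.p.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cond}]
Here $\mb B=\mb P^\top\mb P$, and w.h.p.\ $\|\mb B\|_F^2\le\|\mb B\|\tau\le\varkappa_n^2\tau^2/p$. Given $\mb P$, the variable $\tr(\mb E_i\mb B)$ has mean $\pi_i\tau$ and variance at most $\|\mb B\|_F^2$. Hence $\tr(\mb E_i\mb B)/\tau=\pi_i+\OP(\varkappa_n/\sqrt p)$. The claims follow from Lemma \ref{l:prony}, in which $\epsilon\le\varkappa_n/\sqrt{np}$ w.h.p.
\end{proof}

\section{The one-step correction}

Throughout this section, $p=o(n)$. Hence $d=p$ for large $n$, and
\begin{equation}\label{e:Lam}
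\Lambda\to\infty,\qquad\Lambda^2p/n\to0,\qquad\Lambda^3/n\to0,\qquad\Lambda/\sqrt{np}\to0 .
\end{equation}
We have $\mb C[\phi]=\mb P\,\mb C^X[\phi]\,\mb P^\top$, where $\mb C^X$ is computed from $X$. So the eigenvalues of $\mb R$ and the statistics $\Psi_i$ are unchanged when $\mb C$ is replaced with $\mb C^X$. We make this replacement and drop the superscript.

We first show that the filters $\phi_i$ approach the efficient score.

\begin{lemma}\label{l:filter}
Let $\bar H_i\to H\in(0,1)$ be deterministic. For large $n$, the program \eqref{e:constr} has a unique minimizer $\phi_i$, and $\phi_i\,g_{\bar H_i}\to u_H/\|u_H\|_2^2$ in $L^2$.
\end{lemma}

\begin{proof}
Write $g=g_{\bar H_i}$ and $u=u_{\bar H_i}$. By \eqref{e:spec}, $u\to u_H$ in $L^2$. A feasible $\phi$ satisfies $\langle\phi gu\rangle=1$, so
\[
\big\|\phi g-u/\|u\|_2^2\big\|_2^2=\|\phi g\|_2^2-\|u\|_2^{-2}.
\]
Thus the program minimizes the distance from $\phi g$ to $u/\|u\|_2^2$. Its feasible set is compact and convex, and $\|\phi g\|_2^2$ is strictly convex. It therefore suffices to find feasible points at arbitrarily small distance.

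Since $g_H$ is bounded and positive a.e., the products $\varphi g_H$, with $\varphi$ a cosine polynomial, are dense among the even functions in $L^2$. Fix $\varphi$ such that $\varphi g_H$ is within $\varepsilon$ of $u_H/\|u_H\|_2^2$. For large $n$, $\langle\varphi g\rangle=O(\varepsilon)$ and $\langle\varphi\,\partial_Hg\rangle=1+O(\varepsilon)$. So there are $c_1=O(\varepsilon)$ and $c_2=1+O(\varepsilon)$ such that $c_2(\varphi-c_1)$ satisfies both equalities in \eqref{e:constr}. This polynomial is feasible for large $n$, because $\Lambda\to\infty$, and its distance is $O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:eff}]
Until Step 4, we condition on $\mathcal G$, assume $p_i/p-\pi_i\to0$, and take $\widehat r=r$ and deterministic values $\bar H_i=\breve H_i+O((np)^{-1/2})$. Let $\bar{\bbP}$ be the law of $X$ when each $\breve H_k$ is replaced with $\bar H_k$, the matrices $\mb E_k$ being unchanged.

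\textit{Step 1: multiplicities.} Let $\mb Z=(D_0^X(3),\dots,D_0^X(n))$. Then $\mb C[\phi]=\mb Z\mb K_\phi\mb Z^\top/n'$ for a symmetric matrix with $\|\mb K_\phi\|\le|\phi|_1$. Also, $\bbE\mb C[\phi]=\diag(\langle\phi g_{H_\ell}\rangle)$. For a unit vector $u$, the quadratic form $u^\top\mb C[\phi]u$ has a matrix of rank at most $n$ and norm at most $C|\phi|_1/n$. By (Q1) and a $\frac14$-net of the unit sphere of $\bbR^p$,
\[
\bbP\bigg(\|\mb C[\phi]-\bbE\mb C[\phi]\|>C|\phi|_1\Big(\sqrt{\frac{p+x}n}+\frac{p+x}n\Big)\bigg)\le2e^{-x},\qquad x>0.
\]
Together with Lemma \ref{l:sv}, this gives, for every fixed $k$ and large $n$,
\begin{equation}\label{e:conc}
\big(\bbE\|\mb C[\phi]-\bbE\mb C[\phi]\|^k\big)^{1/k}\le C|\phi|_1\sqrt{p/n},\qquad\bbE\|\mb C[1]^{-1}\|^k\le C .
\end{equation}
The same bounds hold under $\bar{\bbP}$.

The matrix $\mb R$ is similar to $\mb C[1]^{-1/2}\mb C[w_1]\mb C[1]^{-1/2}$. By \eqref{e:geom} and \eqref{e:conc}, the latter differs from $\diag(4^{H_\ell})$ by $\oP(1)$ in operator norm. Weyl's inequality now gives $\widetilde p_i=p_i$ for all $i$ w.h.p. On this event $\beta_i=\bar{\bbE}\Psi_i$, since $\Psi_i$ is invariant under permutations of the components.

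\textit{Step 2: the nonlinear remainder under $\bar{\bbP}$.} Let
\[
\varrho_i=\Psi_i-\tr(\mb E_i\mb C[\phi_i]).
\]
Since $\langle\phi_ig_{\bar H_i}\rangle=0$, we have $\bar{\bbE}\varrho_i=\bar{\bbE}\Psi_i$. Put $\mb C_0=\mb C[1]$, $\mb C_1=\mb C[w_1]$ and $\mb C_2=\mb C[\phi_i/\Lambda]$. All three polynomials have bounded $|\cdot|_1$ norm. Then
\[
\varrho_i/\Lambda=(4-\bar z_i)\tr\big(\chi_i(\mb C_0^{-1}\mb C_1)\mb C_0^{-1}\mb C_2\big)-\tr(\mb E_i\mb C_2).
\]
The differential of this function is $\sum_{a=0}^2\tr(\Theta_a\,d\mb C_a)$. Each $\Theta_a$ is a noncommutative polynomial in $\mb C_0^{-1},\mb C_1,\mb C_2,\mb E_i$, with bounded degree and coefficients.

We claim that all $\Theta_a$ vanish at the means $\bar{\bbE}\mb C_0,\bar{\bbE}\mb C_1,\bar{\bbE}\mb C_2$. These means are diagonal, and they are scalar on the range of each $\mb E_k$. On that range, the $\Theta_a$ therefore reduce to the partial derivatives of the scalar function
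\[
(x_0,x_1,x_2)\mapsto(4-\bar z_i)\,\chi_i(x_1/x_0)\,x_2/x_0-\delta_{ik}x_2
\]
at $x_0=4-\bar z_k$, $x_1=\bar z_kx_0$ and $x_2=\langle\phi_ig_{\bar H_k}\rangle/\Lambda$. All three derivatives are zero, because $\chi_i(\bar z_k)=\delta_{ik}$, $\chi_i'(\bar z_k)=0$, and $x_2=0$ when $k=i$.

Now replace the factors of each monomial in $\Theta_a$, one at a time, with their values at the means. H\"older's inequality and \eqref{e:conc} give $(\bar{\bbE}\|\Theta_a\|^4)^{1/4}\le C\sqrt{p/n}$. By the chain rule,
\[
\|\nabla_{\mb Z}\,\varrho_i\|_F\le\frac{C\Lambda}n\,\|\mb Z\|_F\sum_{a=0}^2\|\Theta_a\| .
\]
Also, $\bar{\bbE}\|\mb Z\|_F^4\le C(np)^2$, and the rows of $\mb Z$ are independent with covariances of bounded norm. The Gaussian Poincar\'e inequality and \eqref{e:Lam} yield
\begin{equation}\label{e:poinc}
\bar{\bbE}(\varrho_i-\bar{\bbE}\Psi_i)^2\le C\,\bar{\bbE}\|\nabla_{\mb Z}\,\varrho_i\|_F^2\le C\Lambda^2p^2/n^2=o(p/n).
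\end{equation}
The inequality is applicable for the following reason. The function $\varrho_i$ is smooth off the algebraic set $\{\det\mb C_0=0\}$, which has codimension $n'-p+1\ge2$ and so misses almost every line in any given direction. Both $\varrho_i$ and its gradient are square integrable by \eqref{e:conc}. Hence $\varrho_i$ belongs to the Gaussian Sobolev space.

\textit{Step 3: return to the true law.} By Lemma \ref{l:info}, $(ii)$, the divergence of $\bbP$ from $\bar{\bbP}$ is at most $C\sum_kp_kn(\bar H_k-\breve H_k)^2=O(1)$. For every event $A$,
\[
\bbP(A)\log\big(1/\bar{\bbP}(A)\big)\le\mathrm{KL}(\bbP\,\|\,\bar{\bbP})+\log2 .
\]
So $\bbP$ is contiguous to $\bar{\bbP}$, and \eqref{e:poinc} gives $\varrho_i-\beta_i=\oP(\sqrt{p/n})$. Consequently,
\begin{equation}\label{e:lin}
\widetilde H_i=\bar H_i+\frac1{p_i}\sum_{\ell:\,H_\ell=\breve H_i}\mb C[\phi_i]_{\ell\ell}+\oP\big((np)^{-1/2}\big).
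\end{equation}

The summands in \eqref{e:lin} are i.i.d. By Taylor's formula, \eqref{e:constr} and \eqref{e:Lam}, their mean is
\[
\langle\phi_ig_{\breve H_i}\rangle=\breve H_i-\bar H_i+O\big(\Lambda/(np)\big)=\breve H_i-\bar H_i+o\big((np)^{-1/2}\big).
\]
To compute their variance, write $\gamma=\gamma_{H_\ell}$. By Isserlis' formula, $n'$ times the covariance of the sample autocovariances at lags $h,h'\le\Lambda$ equals
\[
\sum_{|k|<n'}\Big(1-\frac{|k|}{n'}\Big)\big[\gamma(k)\gamma(k+h'-h)+\gamma(k+h')\gamma(k-h)\big]
=2\langle g_{H_\ell}^2\cos h\lambda\cos h'\lambda\rangle+O(\Lambda/n).
\]
Here we used Parseval's identity and $\sum_k|k\gamma(k)|\le C$. Thus, whenever $|\phi|_1\le2\Lambda$,
\begin{equation}\label{e:var}
n'\Var\mb C[\phi]_{\ell\ell}=2\|\phi\, g_{H_\ell}\|_2^2+O(\Lambda^3/n).
\end{equation}

Let $\phi_i^*$ be the minimizer in \eqref{e:constr} with $\breve H_i$ in place of $\bar H_i$, and put
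\[
\Xi_i=\frac{\sqrt{np}}{p_i}\sum_{\ell:\,H_\ell=\breve H_i}\mb C[\phi_i^*]_{\ell\ell}.
\]
We have $\|\phi_i(g_{\bar H_i}-g_{\breve H_i})\|_2\le C\Lambda/\sqrt{np}\to0$. So Lemma \ref{l:filter} gives $\|(\phi_i-\phi_i^*)g_{\breve H_i}\|_2\to0$. Applying \eqref{e:var} to $\phi_i-\phi_i^*$, we turn \eqref{e:lin} into
\begin{equation}\label{e:final}
\sqrt{np}\,(\widetilde H_i-\breve H_i)=\Xi_i+\oP(1).
\end{equation}

\textit{Step 4: conclusion.} The variables $\Xi_i$ do not depend on $\bar H$. By Theorem \ref{t:main} and the discretization argument in its proof, both \eqref{e:final} and the conclusion of Step 1 hold unconditionally for the actual $\bar H$.

Given $\mathcal G$, the $\Xi_i$ are independent centered quadratic forms whose matrices have norm $O(\Lambda/\sqrt{np})\to0$. By \eqref{e:var}, Lemma \ref{l:filter} and \eqref{e:info}, their variances tend to $1/(\pi_iI(\breve H_i))$. So (Q2) gives the first limit, conditionally on $\mathcal G$. The counts $p_i$ are $\mathcal G$-measurable and multinomial. This gives the second limit and the independence of the two.

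Finally, \eqref{e:poinc} and \eqref{e:var} show that $\Psi_i$ has variance $O(p/n)$ under $\bar{\bbP}$. An average over a diverging number of simulations thus equals $\beta_i+\oP(\sqrt{p/n})$, which does not affect \eqref{e:lin}.
\end{proof}

\section{Lower bounds}

We use the van Trees inequality (Gill and Levit (1995)) in the following form. Consider a regular family with parameter $\theta\in[-\delta,\delta]$ and Fisher information at most $\mathcal J$. Under the prior density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$, every possibly randomized estimator of $\theta$ has quadratic Bayes risk at least $(\mathcal J+10/\delta^2)^{-1}$. The same bound holds for the loss $\min\{(\widehat\theta-\theta)^2,4\delta^2\}$, as one sees by projecting $\widehat\theta$ onto $[-\delta,\delta]$.

\begin{proof}[Proof of Theorem \ref{t:lower}]
We use two paths in $\mathcal U_n(K)$. On the first, $\breve H_i=\breve H_i^0+\theta$ with $\delta=K/\sqrt{nd}$, and all other parameters are fixed. On the second, $\pi_i=\pi_i^0+\theta$ with $\delta=K/\sqrt d$, the other probabilities are rescaled proportionally, and the modes are fixed.

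\textit{Case $p\le n$.} Here $d=p$. Take $\mb P=\diag(e^{\zeta_1},\dots,e^{\zeta_d})$, where the $\zeta_\ell$ are i.i.d.\ standard normal and independent of $X$. We may give the statistician additional information, and we reveal which mode each component belongs to.

On the second path, these labels are sufficient. Their Fisher information is $d/(\pi_i(1-\pi_i))$.

On the first path, let $c_0=\langle\partial_H\log f_{\breve H_i^0}\rangle$. For each component of mode $i$, reveal the two independent quantities
\[
\zeta_\ell+c_0\theta/2\qquad\text{and}\qquad e^{-c_0\theta/2}\big(X_\ell(t)\big)_{t\le n}.
\]
They determine $Y_\ell$ through a map that does not involve $\theta$. The first has information $c_0^2/4$. The increments of the second have covariance $\Sigma_\theta=e^{-c_0\theta}T_n(f_{\breve H_i^0+\theta})$. By Lemma \ref{l:info}, $(i)$, their information is
\[
\tfrac12\big\|\Sigma_\theta^{-1/2}(\partial_\theta\Sigma_\theta)\Sigma_\theta^{-1/2}\big\|_F^2\le n\big(I(\breve H_i^0)+o(1)\big),
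\]
uniformly in $|\theta|\le\delta$. The other components carry no information. The total is therefore at most $nd\,(\pi_i^0I(\breve H_i^0)+o(1))$. The van Trees inequality now gives both bounds for the Bayes risks, and hence for the suprema.

\textit{Case $p>n$.} Here $d=n$. Let $\mb O$ be Haar distributed on the orthogonal group of $\bbR^p$, independently of everything else. For $\varepsilon>0$, take
\[
\mb P_\varepsilon=\mb O\,\diag(e^{\zeta_1},\dots,e^{\zeta_n},\varepsilon,\dots,\varepsilon).
\]
This matrix satisfies $(A3)$. Let $\mb Y_1$ be the $n\times n$ matrix with entries $e^{\zeta_\ell}X_\ell(t)$, $\ell\le n$. Let $\mb X_2$ be the matrix with entries $X_\ell(t)$, $\ell>n$. By the polar decomposition, the $p\times n$ data matrix has the law of
\[
\mb O_1\big(\mb Y_1^\top\mb Y_1+\varepsilon^2\mb X_2^\top\mb X_2\big)^{1/2},
\]
where $\mb O_1$ is an independent, uniformly distributed $p\times n$ matrix with orthonormal columns.

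The square matrix $\mb Y_1$ has a density. So the law of $\mb Y_1^\top\mb Y_1$ is absolutely continuous with respect to a nonsingular Wishart law, and it has a density on the space of symmetric matrices. Moreover, $\mb Y_1$ is independent of $\mb X_2$. Fix $n$ and $\theta$, and let $\varepsilon\to0$. By the continuity of translations in $L^1$, the law of the data converges in total variation to that of $\mb O_1(\mb Y_1^\top\mb Y_1)^{1/2}$.

The limit is a randomized function of $\mb Y_1$, which is the data set of the previous case in dimension $n$. Since the loss is bounded, the Bayes risks converge as $\varepsilon\to0$, uniformly over estimators. The bounds of the previous case, with $d=n$, therefore apply to the supremum over $\mathcal U_n(K)$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
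\item Abry, P., Didier, G. and Li, H. (2019), `Two-step wavelet-based estimation for Gaussian mixed fractional processes', \textit{Stat. Inference Stoch. Process.} \textbf{22}, 157--185.
\item Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024), `On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions', arXiv:2401.02815.
\item Abry, P., Didier, G., Orejola, O. and Wendt, H. (2025), `A spectral clustering-type algorithm for the consistent estimation of the Hurst distribution in moderately high dimensions', arXiv:2501.18115.
\item Al-Harby, A. and Mliki, E. (2026), `Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown Hurst indices', arXiv:2609.16976.
\item Bhatia, R. (2007), \textit{Positive Definite Matrices}, Princeton University Press.
\item Dacunha-Castelle, D. and Gassiat, E. (1997), `The estimation of the order of a mixture model', \textit{Bernoulli} \textbf{3}, 279--299.
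\item Dahlhaus, R. (1989), `Efficient parameter estimation for self-similar processes', \textit{Ann. Statist.} \textbf{17}, 1749--1766.
\item Gill, R. D. and Levit, B. Y. (1995), `Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound', \textit{Bernoulli} \textbf{1}, 59--79.
\item Gouri\'eroux, C., Monfort, A. and Renault, E. (1993), `Indirect inference', \textit{J. Appl. Econometrics} \textbf{8}, S85--S118.
\item Istas, J. and Lang, G. (1997), `Quadratic variations and estimation of the local H\"older index of a Gaussian process', \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{33}, 407--436.
\item Koltchinskii, V. (2021), `Asymptotically efficient estimation of smooth functionals of covariance operators', \textit{J. Eur. Math. Soc.} \textbf{23}, 765--843.
\item Lindsay, B. G. (1989), `Moment matrices: applications in mixtures', \textit{Ann. Statist.} \textbf{17}, 722--740.
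\item Litvak, A., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005), `Smallest singular value of random matrices and geometry of random polytopes', \textit{Adv. Math.} \textbf{195}, 491--523.
\item Lucas, C.-G., Abry, P., Wendt, H. and Didier, G. (2022), `Counting the number of different scaling exponents in multivariate scale-free dynamics: clustering by bootstrap in the wavelet domain', \textit{Proc. IEEE ICASSP}.
\item Mandelbrot, B. and Van Ness, J. (1968), `Fractional Brownian motions, fractional noises and applications', \textit{SIAM Rev.} \textbf{10}, 422--437.
\item Mastrogiovanni, M., Mishura, Y., Ottaviano, S., Ralchenko, K. and Vargiolu, T. (2025), `Parameter estimation of integrated fractional Brownian motion', arXiv:2509.17558.
\item Orejola, O., Didier, G., Wendt, H. and Abry, P. (2022), `Hurst multimodality detection based on large wavelet random matrices', \textit{Proc. EUSIPCO}.
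\item Pipiras, V. and Taqqu, M. S. (2017), \textit{Long-Range Dependence and Self-Similarity}, Cambridge University Press.
\item Ralchenko, K. and Yakovliev, M. (2024), `Parameter estimation for fractional mixed fractional Brownian motion based on discrete observations', \textit{Mod. Stoch. Theory Appl.} \textbf{11}, 1--29.
\item van der Vaart, A. W. (1998), \textit{Asymptotic Statistics}, Cambridge University Press.
\item Vershynin, R. (2018), \textit{High-Dimensional Probability}, Cambridge University Press.
\item von Rosen, D. (1988), `Moments for the inverted Wishart distribution', \textit{Scand. J. Statist.} \textbf{15}, 97--109.
\end{list}}

\end{document}
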